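# A short proof of the Roos–den Hertog bounds on constraint violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Optimization becomes less conservative when one bounds the total violation of the constraints instead of forbidding violation. For polyhedral right-hand side uncertainty, Roos and den Hertog (2020) give a semidefinite safe approximation of such a bound that is at least as tight as the one obtained from linear decision rules. Their proof uses a dual adjustable reformulation, a convex hull theorem for quadratic forms and strong conic duality. This paper proves the theorem, with necessary corrections to its printed formulas, without any of these tools. Safety follows by adding up the matrix constraints and reading off two diagonal entries. The diagonals also show that the approximation coincides with the one obtained from linear decision rules. We further derive their three theorems on left-hand side uncertainty, under symmetric support and given mean and mean absolute deviation, from one pointwise inequality.

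Keywords: robust optimization, sums of maxima, decision rules, mean absolute deviation

## 1 Introduction

A robust solution to a linear optimization problem satisfies every constraint in every scenario of an uncertainty set. Since this guarantee can be expensive, Roos and den Hertog (2020) propose to limit the sum of the violations instead, either in the worst case or in worst-case expectation. Their Theorem 1 treats the worst case and carries the one long proof of their paper. It is our main subject. Their Theorems 2–4 treat the worst-case expectation, and we prove these as well. We keep their theorem numbers, and we refer to their formulas as RH(2), RH(P5), and so on.

The original proof of Theorem 1, which is the only one we know of, has four stages. A theorem of Roos et al. (2018) turns the constraint into an adjustable robust problem. A quadratic decision rule is substituted, and its nonlinear terms are lifted into the uncertainty set. The convex hull of the lifted set is described by a theorem of Anstreicher and Burer (2010). Finally, the support function of this hull is computed by strong duality over the doubly nonnegative cone. We start from the resulting system and verify it directly, which needs none of the four stages.

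Our verification produces an affine upper bound for each individual violation. Bounding a sum of maxima in this way is a known technique, see Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016). The closest idea is that of Bertsimas and de Ruiter (2016), who recover a primal affine policy from an affine policy for the dualized problem. We observe that the same kind of recovery works for the semidefinite system, because its quadratic coefficients cancel.

We also show that these quadratic coefficients never help. The argument is interpolation at vertices, which Bertsimas and Goyal (2012) use on a single simplex. Thomä et al. (2026) prove a related negative result for a class of lifted piecewise affine rules. The different question of when affine rules match fully adjustable ones is studied by Leclère (2026).

The original proofs of Theorems 2–4 rest on the extremal three-point distribution of Ben-Tal and Hochman (1972), as used by Postek et al. (2018), and on the monotonicity of the resulting bound in the mean absolute deviation (MAD). Kuhn et al. (2024, Proposition 6.4) treat the three-point bound through duality. For the positive part, a single chord inequality in the manner of Madansky (1959) replaces both ingredients. The inequality we obtain is a special case of the Ben-Tal–Hochman bound, so our contribution in this part is only a shorter, self-contained derivation.

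The proofs in this paper have the following features:

- They use no duality theorem, no convex hull theorem and no other cited result.
- They use only two properties of the matrix cone, both immediate from its definition.
- They settle the comparison in Theorem 1: the semidefinite approximation is exactly as tight as the linear one.

The formulas printed in Theorem 1 contain errors of sign and transcription, and the statement is false if read literally. We prove the corrected statement. Appendix A lists the corrections, shows that they give exactly the approximation that the original proof sets out to construct, and gives counterexamples to the printed version.

Section 2 proves Theorem 1, Section 3 proves Theorems 2–4, and Section 4 concludes.

## 2 Right-Hand Side Uncertainty

Section 2.1 introduces the problem and the notation. Section 2.2 contains the complete proof of Theorem 1. Section 2.3 adds the converse comparison, which that proof does not need.

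### 2.1 Problem Definition

Write $t^+=\max\{0,t\}$. Let $A\in\mathbb R^{m\times n}$ have rows $\mathbf a_i^\top$, let $D\in\mathbb R^{q\times m}$ have columns $D_j$, and let

$$U=\{\mathbf b\in\mathbb R^m_+ : D\mathbf b=\mathbf d\}.$$

For a nominal vector $\bar{\mathbf b}$ and an allowed violation $\alpha$, problem RH(P3) is

$$
\begin{aligned}
\min_{\mathbf x}\quad&\mathbf c^\top\mathbf x\\
\text{s.t.}\quad&\sum_{i=1}^m (b_i-\mathbf a_i^\top\mathbf x)^+\le\alpha\qquad\forall\,\mathbf b\in U\\
&A\mathbf x\ge\bar{\mathbf b}.
\end{aligned}\tag{P1}
$$

Theorem 1 compares two approximations of (P1). To define the first, let

$$W=\{\mathbf w\in\mathbb R^{2m}_+ : w_i+w_{m+i}=1,\ i=1,\dots,m\},\qquad \mathbf w^i=(w_i,w_{m+i})^\top .$$

The adjustable problem RH(P5) asks for $A\mathbf x\ge\bar{\mathbf b}$ and a decision rule $\boldsymbol\lambda:W\to\mathbb R^q$ such that, for all $\mathbf w\in W$,

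$$
\mathbf d^\top\boldsymbol\lambda(\mathbf w)-\sum_{i=1}^m w_i\,\mathbf a_i^\top\mathbf x\le\alpha,\qquad
D_j^\top\boldsymbol\lambda(\mathbf w)\ge w_j\quad(j=1,\dots,m).\tag{1}
$$

Let $X_L$ be the set of $\mathbf x$ for which this can be achieved with a linear rule $\boldsymbol\lambda(\mathbf w)=\mathbf u+V\mathbf w$. We use (1) only as a definition, and assume no relation between (1) and (P1).

The second approximation involves the space $\mathbb S^2$ of symmetric $2\times2$ matrices. Let $E$ be the all-ones matrix, and for $\mathbf v\in\mathbb R^2$ let

$$H(\mathbf v)=\begin{bmatrix}v_1&\frac12(v_1+v_2)\\ \frac12(v_1+v_2)&v_2\end{bmatrix}.$$

Let $DNN\subset\mathbb S^2$ consist of the positive semidefinite matrices with nonnegative entries, and let

$$K=\{M\in\mathbb S^2:\operatorname{tr}(MX)\ge0\ \text{ for all }X\in DNN\}$$

be its dual cone. Every matrix in $K$ has a nonnegative diagonal, as one sees by taking $X$ diagonal. Every symmetric matrix with nonnegative entries lies in $K$. These are the two properties we use.

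Finally, for $V\in\mathbb R^{q\times 2m}$ with columns $V_1,\dots,V_{2m}$, abbreviate

$$
\mathbf g_i=\begin{bmatrix}V_i^\top\mathbf d-\mathbf a_i^\top\mathbf x\\ V_{m+i}^\top\mathbf d\end{bmatrix},\qquad
\mathbf h_{ji}=\begin{bmatrix}I_{ji}-V_i^\top D_j\\ -V_{m+i}^\top D_j\end{bmatrix},
$$

where $I_{ji}$ is $1$ if $j=i$ and $0$ otherwise.

### 2.2 Bounding the Sum of Violations

**Theorem 1.** *Let $X_S$ be the set of $\mathbf x\in\mathbb R^n$ for which there are $\mathbf u\in\mathbb R^q$, $V\in\mathbb R^{q\times2m}$, $R_{ik}\in\mathbb S^2$, $\mathbf y\in\mathbb R^m$ and $z\in\mathbb R^{m\times m}$ such that, for $i,j=1,\dots,m$,*

$$\mathbf d^\top\mathbf u+\sum_{l=1}^m y_l\le\alpha,\tag{2a}$$

$$y_iE-H(\mathbf g_i)-\sum_{k=1}^q d_kR_{ik}\in K,\tag{2b}$$

$$-D_j^\top\mathbf u+\sum_{l=1}^m z_{jl}\le0,\tag{2c}$$

$$z_{ji}E-H(\mathbf h_{ji})+\sum_{k=1}^q D_{kj}R_{ik}\in K,\tag{2d}$$

$$A\mathbf x\ge\bar{\mathbf b}.\tag{2e}$$

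*Then every $\mathbf x\in X_S$ is feasible for (P1). Moreover, this safe approximation is at least as tight as the one given by linear decision rules, that is, $X_L\subseteq X_S$.*

*Proof.* Take a solution of (2), a scenario $\mathbf b\in U$ and an index $i$. Multiply the matrix in (2d) by $b_j\ge0$, sum over $j$, and add the matrix in (2b). Since $D\mathbf b=\mathbf d$, all terms containing $V$ or $R_{ik}$ cancel, which leaves

$$\Big(y_i+\sum_j b_jz_{ji}\Big)E-H\!\left(\begin{bmatrix}b_i-\mathbf a_i^\top\mathbf x\\0\end{bmatrix}\right).$$

Both diagonal entries of this matrix are nonnegative, so

$$(b_i-\mathbf a_i^\top\mathbf x)^+\le y_i+\sum_j b_jz_{ji}.$$

Summing over $i$ and using (2c) and (2a) gives

$$\sum_i(b_i-\mathbf a_i^\top\mathbf x)^+\le\sum_i y_i+\sum_j b_jD_j^\top\mathbf u=\sum_i y_i+\mathbf d^\top\mathbf u\le\alpha .$$

Together with (2e), this proves that $\mathbf x$ is feasible for (P1).

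Now let $\mathbf x\in X_L$. For its rule $\mathbf u+V\mathbf w$, the constraints (1) read

$$
\mathbf d^\top\mathbf u+\sum_i\mathbf g_i^\top\mathbf w^i\le\alpha,\qquad
-D_j^\top\mathbf u+\sum_i\mathbf h_{ji}^\top\mathbf w^i\le0\qquad\forall\,\mathbf w\in W,\ \forall j.\tag{3}
$$

Let $y_i$ be the larger entry of $\mathbf g_i$, let $z_{ji}$ be the larger entry of $\mathbf h_{ji}$, and set $R_{ik}=0$. The matrices in (2b) and (2d) then have nonnegative entries, so they lie in $K$. In each inequality of (3), choose every $\mathbf w^i$ to be the unit vector that selects the larger entry. This yields (2a) and (2c), and hence $\mathbf x\in X_S$. $\square$

### 2.3 Comparing the Decision Rules

Roos and den Hertog call their approximation "tighter", and what they prove is the inclusion in Theorem 1. We now show that this inclusion is never strict. We also identify $X_S$ with the approximation from which their proof starts. Let $X_Q$ be defined like $X_L$, but with the quadratic rules RH(16):

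$$\lambda_k(\mathbf w)=u_k+(V\mathbf w)_k+\sum_{i=1}^m(\mathbf w^i)^\top R_{ik}\mathbf w^i,\qquad k=1,\dots,q.\tag{4}$$

**Proposition 1.** *It holds that $X_L=X_S=X_Q$.*

*Proof.* We have $X_L\subseteq X_S$ by Theorem 1, and $X_L\subseteq X_Q$ by taking $R_{ik}=0$. For the reverse inclusions, absorb the diagonals of the $R_{ik}$ into $V$:

$$V'_{ki}=V_{ki}+(R_{ik})_{11},\qquad V'_{k,m+i}=V_{k,m+i}+(R_{ik})_{22}.$$

Let $\mathbf g_i'$ and $\mathbf h_{ji}'$ be the vectors formed with $V'$ in place of $V$.

If (2) holds, the diagonals of (2b) and (2d) say that both entries of $\mathbf g'_i$ are at most $y_i$ and both entries of $\mathbf h'_{ji}$ are at most $z_{ji}$. Then (2a) and (2c) imply (3) for the rule $\mathbf u+V'\mathbf w$. Hence $X_S\subseteq X_L$.

Suppose instead that the rule (4) satisfies (1). At a vertex of $W$ every $\mathbf w^i$ is a unit vector, so (4) agrees there with $\mathbf u+V'\mathbf w$. This linear rule thus satisfies (1) at all vertices. Its constraints are affine in $\mathbf w$, so it satisfies (1) on all of $W$. Hence $X_Q\subseteq X_L$. $\square$

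## 3 Left-Hand Side Uncertainty

### 3.1 A General Bound

In this section $\mathbf b$ is fixed and $a_{ij}=\bar a_{ij}(1+\epsilon\zeta_{ij})$, where $\epsilon>0$. For given $d_{ij}\in[0,1]$, the ambiguity set is

$$\mathcal P=\{\mathbb P:\ \operatorname{supp}(\zeta_{ij})\subseteq[-1,1],\ \ \mathbb E\zeta_{ij}=0,\ \ \mathbb E|\zeta_{ij}|=d_{ij}\ \ \forall i,j\}.$$

No independence is assumed. For a given $\mathbf x$, write

$$t_i=b_i-\bar{\mathbf a}_i^\top\mathbf x,\qquad Y_i=\sum_{j=1}^n\bar a_{ij}x_j\zeta_{ij},\qquad N_i=\sum_{j=1}^n|\bar a_{ij}x_j|.$$

Then $\mathbb EY_i=0$ and $|Y_i|\le N_i$, and constraint $i$ is violated by the amount $(t_i-\epsilon Y_i)^+$. Problem RH(P13) is

$$
\begin{aligned}
\min_{\mathbf x}\quad&\mathbf c^\top\mathbf x\\
\text{s.t.}\quad&F(\mathbf x):=\sup_{\mathbb P\in\mathcal P}\sum_{i=1}^m\mathbb E_{\mathbb P}(t_i-\epsilon Y_i)^+\le\alpha\\
&\bar A\mathbf x\ge\mathbf b.
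\end{aligned}\tag{P2}
$$

All three theorems on this problem follow from one lemma.

**Lemma 1.** *Let $r>0$ and $t\in\mathbb R$, and let $Z$ be a random variable with $\mathbb EZ=0$ and $|Z|\le r$. Then*

$$\mathbb E(t+Z)^+\le t^++\frac{\mathbb E|Z|}{2r}\,(r-|t|)^+,$$

*with equality if $Z$ takes values in $\{-r,0,r\}$.*

*Proof.* For $t\le0$ we have, pointwise,

$$(t+Z)^+\le\frac{Z^+}{r}\,(t+r)^+ .$$

Indeed, both sides vanish if $Z\le0$. If $0<Z\le r$, then $t\le tZ/r$, with equality at $Z=r$. Take expectations and use $\mathbb EZ^+=\frac12\mathbb E|Z|$. For $t>0$, write $(t+Z)^+=t+Z+(-t-Z)^+$ and apply the first case to $-t$ and $-Z$. $\square$

The bound RH(7) is a sum of terms of the form

$$B_i(\kappa)=\frac\kappa2\max\{0,\ 2t_i,\ t_i+\epsilon N_i\}+(1-\kappa)\,t_i^+ .$$

The maximum equals $t_i+\max\{|t_i|,\epsilon N_i\}=2t_i^++(\epsilon N_i-|t_i|)^+$, so

$$B_i(\kappa)=t_i^++\frac\kappa2\,(\epsilon N_i-|t_i|)^+.\tag{5}$$

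If $N_i=0$, then $B_i(\kappa)=t_i^+$ for every $\kappa$, and we give $B_i(\delta_i/N_i)$ this value.

**Theorem 2.** *Fix $\mathbf x$, and suppose that $\mathbb E_{\mathbb P}|Y_i|\le\delta_i$ for all $\mathbb P\in\mathcal P$ and all $i$. Then*

$$F(\mathbf x)\le\sum_{i=1}^mB_i(\delta_i/N_i).$$

*Proof.* A row with $N_i=0$ has violation $t_i^+$. For every other row, apply Lemma 1 with $Z=-\epsilon Y_i$ and $r=\epsilon N_i$, and compare with (5). $\square$

### 3.2 The Linear Reformulation

Let $\bar d_i=\max_jd_{ij}$. With the auxiliary variables renamed, the linear problem RH(P14) is

$$
\begin{aligned}
\min_{\mathbf x,\mathbf p,\mathbf s,v}\quad&\mathbf c^\top\mathbf x\\
\text{s.t.}\quad&\sum_{i=1}^m\Big(\tfrac12\bar d_i\,p_i+(1-\bar d_i)\,s_i\Big)\le\alpha\\
&p_i\ge0,\quad p_i\ge2t_i,\quad p_i\ge t_i+\epsilon\sum_{j=1}^nv_{ij}&&\forall i\\
&s_i\ge0,\quad s_i\ge t_i&&\forall i\\
&v_{ij}\ge\bar a_{ij}x_j,\quad v_{ij}\ge-\bar a_{ij}x_j&&\forall i,j\\
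&\bar A\mathbf x\ge\mathbf b.
\end{aligned}\tag{P3}
$$

Since $0\le\bar d_i\le1$, each auxiliary variable may be set to its smallest allowed value. Thus $\mathbf x$ extends to a feasible solution of (P3) if and only if

$$\bar A\mathbf x\ge\mathbf b\qquad\text{and}\qquad\sum_{i=1}^mB_i(\bar d_i)\le\alpha.\tag{6}$$

The MAD estimate and the extremal distribution in the next two proofs are those of Roos and den Hertog.

**Theorem 3.** *Every $\mathbf x$ that extends to a feasible solution of (P3) is feasible for (P2). In particular, the optimal value of (P2) is at most that of (P3).*

*Proof.* The triangle inequality gives $\mathbb E|Y_i|\le\bar d_iN_i$. Hence $F(\mathbf x)\le\sum_iB_i(\bar d_i)$ by Theorem 2, and (6) completes the proof. $\square$

**Theorem 4.** *If $d_{ij}=\bar d_i$ for all $i$ and $j$, then (P2) and (P3) admit the same vectors $\mathbf x$, and are therefore equivalent.*

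*Proof.* Fix $\mathbf x$. Let $\xi_1,\dots,\xi_m$ be independent, where $\xi_i$ equals each of $\pm1$ with probability $\bar d_i/2$ and is $0$ otherwise. Put $\zeta_{ij}=\xi_i$ if $\bar a_{ij}x_j\ge0$, and $\zeta_{ij}=-\xi_i$ otherwise. This distribution lies in $\mathcal P$ and has $Y_i=N_i\xi_i$. By the equality case of Lemma 1, or trivially if $N_i=0$, the expected violation in row $i$ is $B_i(\bar d_i)$. With the upper bound from the previous proof we obtain $F(\mathbf x)=\sum_iB_i(\bar d_i)$. The constraints of (P2) are therefore exactly (6). $\square$

## 4 Conclusion

The corrected semidefinite approximation of Roos and den Hertog is safe because each scenario $\mathbf b$ supplies the multipliers that bound its own violation. The equation $D\mathbf b=\mathbf d$ removes the linear and quadratic coefficients of the decision rule, and the diagonal of the remaining matrix bounds one maximum by an affine function. Since only diagonals matter, the approximation can be replaced by the linear one without losing any solution. For the expected violation under the mean-MAD ambiguity set of Section 3, one chord inequality gives the upper bounds, and its equality case gives exactness when the MAD is constant within each row.

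A quadratic rule for (1) can improve on linear rules only if it contains products of variables that belong to different maxima. Which small families of such products are worth adding is a natural question for further research.

## A Corrections to the Printed Formulas

This appendix compares our statements with the peer-reviewed version of Roos and den Hertog (2020) dated February 17, 2020. No proof above depends on it.

**The corrections.** We have made the following changes.

1. The printed set $U$ omits $\mathbf b\ge\mathbf 0$. The inequalities $D_j^\top\boldsymbol\lambda\ge w_j$ in RH(P5) presuppose this condition. Without it, $U$ is an affine space, which is compact only if it has at most one point.
2. The term $\mathbf a_i^\top\mathbf x$ in RH(P5) and RH(2b) needs a minus sign.
3. The dual constraints in RH(15), RH(2b) and RH(2d) are printed in the form $M-yE\in DNN$. They should have the form $yE-M\in K$, with $\mathbf v^\top\otimes\mathbf 1$ replaced by its symmetric part $H(\mathbf v)$.
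4. In RH(2d), the constant $1$ should occur only for $i=j$, the terms in $V$ need a minus sign, and the index $m+1$ should be $m+i$.
5. RH(P13) prints $t_i+Y_i$ in place of $t_i-\epsilon Y_i$. The factor $\epsilon$ is present in their perturbation model, in RH(7) and in RH(P14). The sign is immaterial, because $\mathcal P$ is invariant under $\zeta\mapsto-\zeta$.

**The printed Theorem 1 needs correcting.** Its matrix constraints are

$$
\begin{bmatrix}\mathbf a_i^\top\mathbf x+V_i^\top\mathbf d\\V_{m+i}^\top\mathbf d\end{bmatrix}^\top\!\otimes\mathbf 1+\sum_kd_kR_{ik}-y_iE\in DNN,
$$

$$
\begin{bmatrix}1+V_i^\top D_j\\V_{m+1}^\top D_j\end{bmatrix}^\top\!\otimes\mathbf 1-\sum_kD_{kj}R_{ik}-z_{ji}E\in DNN.
$$

Take $m=n=2$, $q=1$, $A=I$, $D=[1\ \ 1]$ and $\alpha=0$, and set $\mathbf u$, $\mathbf y$ and $z$ to zero. With $d=0$, $\mathbf x=\bar{\mathbf b}=\mathbf 0$, $V=[-1\ \ {-1}\ \ 0\ \ 0]$ and $R_{i1}=0$, all these matrices vanish, so the printed system holds. Yet $\mathbf b=(1,-1)^\top$ lies in the printed set $U$ and has total violation $1>\alpha$.

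Adding $\mathbf b\ge\mathbf 0$ and symmetrizing the matrices is not enough. With $d=1$, $\mathbf x=\bar{\mathbf b}=(\frac12,\frac12)^\top$, $V=[-\frac34\ \ {-\frac34}\ \ 0\ \ 0]$ and $R_{i1}=H((\frac14,0)^\top)$, all symmetric parts vanish. Yet $\mathbf b=(1,0)^\top$ has total violation $\frac12>\alpha$.

**System (2) is the intended one.** The original proof aims to compute the robust counterpart of (1) under the rule (4). On $W$ we have $(\mathbf w^i)^\top H(\mathbf v)\mathbf w^i=\mathbf v^\top\mathbf w^i$, so substituting (4) into (1) gives

$$\mathbf d^\top\mathbf u+\sum_i(\mathbf w^i)^\top\Big(H(\mathbf g_i)+\sum_kd_kR_{ik}\Big)\mathbf w^i\le\alpha,$$

$$-D_j^\top\mathbf u+\sum_i(\mathbf w^i)^\top\Big(H(\mathbf h_{ji})-\sum_kD_{kj}R_{ik}\Big)\mathbf w^i\le0 .$$

The blocks $\mathbf w^i$ vary independently. These inequalities therefore hold on $W$ if and only if their summands have upper bounds $y_i$ and $z_{ji}$ that satisfy (2a) and (2c). Since $(\mathbf w^i)^\top E\mathbf w^i=1$, being such upper bounds means that each matrix $M$ in (2b) and (2d) satisfies $\mathbf v^\top M\mathbf v\ge0$ for all $\mathbf v\in\mathbb R^2_+$.

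This last condition is equivalent to $M\in K$, because $DNN$ is the cone generated by the matrices $\mathbf v\mathbf v^\top$ with $\mathbf v\in\mathbb R^2_+$. Indeed, let $X\in DNN$ have first column $X_1$, and let $\mathbf e_2=(0,1)^\top$. If $X_{11}>0$, then $X=(X_1X_1^\top+\det(X)\,\mathbf e_2\mathbf e_2^\top)/X_{11}$. If $X_{11}=0$, then $X=X_{22}\mathbf e_2\mathbf e_2^\top$. Hence (2a)–(2d) are exactly the robust counterpart of (1) under the rule (4), in the same variables as the original statement.
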